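\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\let\theoremstyle\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}
\newcommand{\bsmtx}{\left[\begin{smallmatrix}}
\newcommand{\esmtx}{\end{smallmatrix}\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ds}{\mathbf{\Delta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Accuracy Guarantees for Trajectory-based Robustness Analysis with Causal, Time-Varying, Norm-Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the output of an uncertain nonlinear system can move from a finite-horizon nominal trajectory. Seiler and Venkataraman bounded this deviation for the linearized dynamics, using a differential linear matrix inequality with constant multipliers. That bound can exceed the true value by an arbitrarily large factor. We strengthen their condition with nonincreasing multipliers and a constraint on the linearization remainder. It then applies to the nonlinear system itself if, for example, the plant is smooth and affine in the output of the uncertainty. We determine its accuracy for causal, time-varying, norm-bounded full blocks. For any number of blocks of size $\beta\to0$, the new bound is at most $c_n$ times the true worst case, plus $o(\beta)$. Here $c_n<\sqrt{\pi/2}$ depends only on the state dimension $n$. For linear dynamics with one block and loop gain $\gamma<1$, the ratio to the true worst case is at most $c_n(1+\gamma)/(1-\gamma)$. It is also at most an absolute constant times $\sqrt{\log(2/(1-\gamma))}$. Neither $c_n$ nor the order of the logarithmic factor can be improved for this bound. Guaranteeing a fixed ratio below $\sqrt{\pi/2}$ in all dimensions is NP-hard.
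\end{abstract}

\section{Introduction}

This paper gives a bound of guaranteed accuracy on the deviation of an uncertain nonlinear system from a nominal trajectory. The setting is that of Seiler and Venkataraman \cite{sv}. A time-varying nonlinear plant is in feedback, on a finite horizon, with a causal operator that satisfies integral quadratic constraints (IQCs) \cite{mr}. Theorem~1 of \cite{sv} bounds the worst-case $\Lt$ deviation of an output by means of a differential linear matrix inequality (DLMI). That theorem concerns the linearized plant, and it does not say how close the bound is to the truth. Even for a plant with one state, the ratio can be exponential in the horizon (Section~\ref{sec:ex}).

There are three contributions. The first is a DLMI condition that contains the one in \cite{sv} and covers the nonlinear plant, under a bound on the linearization remainder (Theorem~\ref{thm:bound} in Section~\ref{sec:wc}). It uses causality to impose the IQCs on every initial interval. Let $\sqrt{J^*}$ be the best bound obtained in this way, and let $\Wc$ be the true worst-case deviation.

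The second and main contribution is a converse (Section~\ref{sec:acc}). It holds when the uncertainty consists of causal, time-varying full blocks of gain at most $\beta$. For a plant with $n$ states, define
\begin{align}
\label{eq:cn}
c_n:=\sqrt{\frac{\pi}{n}}\;\frac{\Gamma(\frac{n+1}{2})}{\Gamma(\frac n2)}<\sqrt{\frac\pi2}\approx1.253 .
\end{align}
Thus $c_1=1$, $c_2\approx1.11$ and $c_4\approx1.18$. For the nonlinear plant and any number of blocks, Theorem~\ref{thm:nl} gives $\sqrt{J^*}\le c_n\Wc+o(\beta)$ as $\beta\to0$, with an explicit error term. For the linear time-varying (LTV) model of \cite{sv} with one block and loop gain $\gamma<1$, Theorem~\ref{thm:one} gives
\begin{align}
\label{eq:main}
\Wc\le\sqrt{J^*}\le\min\left\{c_n\frac{1+\gamma}{1-\gamma},\;C\sqrt{\log\frac{2}{1-\gamma}}\right\}\Wc ,
\end{align}
where $C$ is an absolute constant. Apart from the endpoint $\gamma=1$, this covers every such one-block problem for which \cite{sv} gives a finite bound.

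The third contribution shows that these guarantees are sharp (Theorem~\ref{thm:sharp}). At $\gamma=0$ the supremum of $\sqrt{J^*}/\Wc$ is exactly $c_n$. As $\gamma\to1$, the logarithmic factor has the correct order. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a fixed ratio below $\sqrt{\pi/2}$ in all dimensions, even for one scalar block.

The ingredients of Theorem~\ref{thm:bound} have precedents. Finite-horizon IQC conditions are developed in \cite{seiler19}, and time-varying multipliers in \cite{fry}. Linearization errors are treated as uncertainties in \cite{takarics,btp}. The closest work on multipliers is by Rousse, Garoche and Henrion \cite{rgh}. They impose one IQC at all times on a time-invariant system, and the scaling in their Riccati equation amounts to a monotone multiplier. Under further assumptions they recover the reachable set as an intersection of infinitely many paraboloids. Our question is how much a single quadratic certificate loses in bounding the $\Lt$ deviation. We know of no earlier guarantee of this kind. The classical losslessness theorems \cite{mt,shamma} concern infinite horizons and time-invariant plants. The recent performance estimation approach in \cite{cbh} concerns discrete-time systems with uncertain matrices.

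The proofs of the converse draw on the theory of semidefinite relaxation. The constant $\pi/2$ comes from the positive semidefinite Grothendieck inequality \cite{rietz,nesterov}, and $c_n^2$ appears in its rank-constrained form \cite{bbt}. Relaxations with $K$ centered convex quadratic constraints lose a factor of order $\sqrt{\log K}$ in the norm \cite{nrt,jkn}. Those results do not apply directly here. Causality gives a continuum of constraints. They are not centered, and with several blocks they need not be convex.

\textbf{Notation:} The Euclidean or Frobenius norm is $|\cdot|$. For signals on $[0,T]$, $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ are the inner product and norm of $\Lt[0,t]$, and $\|\cdot\|:=\|\cdot\|_T$. For a linear system, $\|\cdot\|$ is the induced norm. Linear systems act on matrix-valued signals column by column. The indicator of a set $I$ is $\one_I$. Differential equations and inequalities hold almost everywhere. To \emph{trim} a signal $u$ by $s$ is to set it to zero on an initial interval that carries energy $\min\{s^2,\|u\|^2\}$. This moves $u$ by at most $s$ and replaces $\|u\|_t^2$ by $\max\{\|u\|_t^2-s^2,0\}$.

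\section{Problem Formulation}

\subsection{Uncertain Nonlinear System}

The plant and the uncertainty are described on $[0,T]$ by
\begin{align}
\label{eq:nl}
\dot x=f(x,w,t),\quad v=g_v(x,w,t),\quad e=g_e(x,w,t),\quad w=\Delta(v),
\end{align}
with $x(t)\in\R^n$ and $n\ge1$. The initial state is fixed, and any fixed exogenous input is absorbed in the dependence on $t$. The operator $\Delta$ belongs to a set $\Ds$ of causal operators between $\Lt[0,T]$ spaces. A solution has $x$ absolutely continuous and $v,w,e\in\Lt[0,T]$.

The nominal solution $(\bar x,\bar v,\bar e)$ corresponds to $w=0$. As in \cite{sv}, it is assumed throughout that this solution exists and that \eqref{eq:nl} has a solution for each $\Delta\in\Ds$. Uniqueness is not needed. The quantity of interest is
\begin{align*}
\Wc:=\sup\|e-\bar e\|,
\end{align*}
where the supremum runs over all $\Delta\in\Ds$ and all solutions.

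\subsection{Expansion Along the Trajectory}

Let $\delta_x:=x-\bar x$ and $\delta_e:=e-\bar e$. We write the plant exactly as its linearization plus a remainder $r=(r_x,r_v,r_e)$, which is a function of $(\delta_x,w,t)$:
\begin{align}
\label{eq:pert}
\begin{split}
\dot\delta_x&=A\delta_x+Bw+r_x,\qquad\delta_x(0)=0,\\
v&=\bar v+C_v\delta_x+D_vw+r_v,\\
\delta_e&=C_e\delta_x+D_ew+r_e .
\end{split}
\end{align}
The following assumption is in force throughout, with $z:=(\delta_x,w)$.

\begin{assum}
\label{as:rem}
The matrices in \eqref{eq:pert} and the signal $\bar v$ are bounded and piecewise continuous. There is a function $\epsilon(\rho)\ge0$, tending to $0$ as $\rho\to0$, such that $|r|\le\epsilon(\rho)|z|$ whenever $|\delta_x|\le\rho$.
\end{assum}

By the mean value theorem, the remainder bound holds if $f,g_v,g_e$ are affine in $w$ with coefficients that are continuously differentiable in $x$, uniformly in $t$. If the derivatives are locally Lipschitz, uniformly in $t$, then $\epsilon(\rho)=O(\rho)$. The robot arm in \cite{sv} has this form. Some restriction on the dependence on $w$ is needed, because a signal of small energy may have tall peaks. For example, $e=w-\sin w$ has zero linearization but passes tall pulses with gain close to one.

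We call $r\equiv0$ the \emph{linear case}. This is the model analyzed in \cite{sv}. In that case the signal $r$, the index $i=0$ and all conditions on $\rho$ are omitted from what follows.

\section{Worst-Case Norm}
\label{sec:wc}

\subsection{Augmented System}

Following \cite{sv,btp}, the forcing $\bar v$ is absorbed by the state $x_a:=(\delta_x,1)$. We regard $u:=(r,w)$ as a free input. Then
\begin{align}
\label{eq:aug}
\dot x_a=A_ax_a+B_au,\quad x_a(0)=\xi_0:=\bsmtx0\\1\esmtx,\quad
A_a:=\bsmtx A&0\\0&0\esmtx,\quad B_a:=\bsmtx I&0&0&B\\0&0&0&0\esmtx .
\end{align}
Each of $v,w,z,r,\delta_e$ is a linear function of $\zeta:=(x_a,u)$, with $\bar v$ multiplying the last entry of $x_a$.

\subsection{IQCs with Monotone Multipliers}

An operator $\Delta$ satisfies the IQC given by a symmetric matrix $M$ if
\begin{align*}
\int_0^T\bsmtx v\\w\esmtx^\top M\bsmtx v\\w\esmtx dt\ge0\qquad\text{for all }v\in\Lt[0,T],\ w=\Delta(v).
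\end{align*}
Let $M^{ww}$ denote the lower right block of $M$. It is negative semidefinite for the usual norm and sector bounds.

\begin{lem}
\label{lem:mono}
Let $\Delta$ be causal and satisfy the IQC given by $M$, where $M^{ww}\preceq0$. Let $\lambda:[0,T]\to[0,\infty)$ be nonincreasing. Then $\int_0^\tau\lambda\bsmtx v\\w\esmtx^\top M\bsmtx v\\w\esmtx dt\ge0$ for all $\tau\in[0,T]$ and $w=\Delta(v)$.
\end{lem}
\begin{proof}
Apply the IQC to $v\one_{[0,\tau]}$. By causality the integrand is unchanged before $\tau$, and it is nonpositive afterwards. This proves the claim for $\lambda\equiv1$. In general $\lambda=\int_0^\infty\one_{\{\lambda>c\}}\,dc$, and each set $\{\lambda>c\}$ is an initial interval.
\end{proof}

\subsection{Condition to Bound the Nonlinear Deviation}

Given IQC matrices $M_1,\dots,M_m$ and a radius $\rho>0$, define symmetric matrix functions $Q_e,Q_0,\dots,Q_m$ by
\begin{align*}
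\zeta^\top Q_e\zeta=|\delta_e|^2,\qquad
\zeta^\top Q_0\zeta=\epsilon(\rho)^2|z|^2-|r|^2,\qquad
\zeta^\top Q_i\zeta=\bsmtx v\\w\esmtx^\top M_i\bsmtx v\\w\esmtx .
\end{align*}
A pair $(P,\lambda)$ is \emph{admissible} if $P$ is an absolutely continuous symmetric matrix function of size $n+1$, and $\lambda_0,\dots,\lambda_m:[0,T]\to[0,\infty)$ are nonincreasing. For such a pair, set
\begin{align*}
\mathcal D(P,\lambda):=\bmtx\dot P+A_a^\top P+PA_a&PB_a\\B_a^\top P&0\emtx+\sum_{i=0}^m\lambda_i(t)Q_i .
\end{align*}

\begin{defin}
The radius $\rho$ is \emph{certified} if some admissible $(\hat P,\hat\lambda)$ satisfies
\begin{align}
\label{eq:tube}
\mathcal D(\hat P,\hat\lambda)\preceq0,\qquad\hat P(t)\succeq\bsmtx I&0\\0&0\esmtx\ \ \forall t,\qquad\xi_0^\top\hat P(0)\xi_0<\rho^2 .
\end{align}
\end{defin}

The next theorem uses \eqref{eq:tube} to keep the state where the remainder bound is valid. A second dissipation inequality then bounds the output, as in \cite{sv}.

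\begin{thm}
\label{thm:bound}
Assume that each $\Delta\in\Ds$ satisfies the IQCs given by $M_1,\dots,M_m$, where $M_i^{ww}\preceq0$. Let $\rho$ be certified, and let $(P,\lambda)$ be admissible with
\begin{align}
\label{eq:dlmi}
\mathcal D(P,\lambda)+Q_e\preceq0,\qquad P(T)\succeq0 .
\end{align}
Then every solution of \eqref{eq:nl} has $|\delta_x(t)|<\rho$ on $[0,T]$, and $\Wc^2\le\xi_0^\top P(0)\xi_0$.
\end{thm}
\begin{proof}
Suppose that $|\delta_x|$ first reaches $\rho$ at time $\tau$. On $[0,\tau]$ we have $\zeta^\top Q_0\zeta\ge0$ by Assumption~\ref{as:rem}. Integrate $\zeta^\top\mathcal D(\hat P,\hat\lambda)\zeta\le0$ over $[0,\tau]$ and use Lemma~\ref{lem:mono}. This gives the contradiction
\begin{align*}
\rho^2\le x_a(\tau)^\top\hat P(\tau)x_a(\tau)\le\xi_0^\top\hat P(0)\xi_0<\rho^2 .
\end{align*}
Hence $\zeta^\top Q_0\zeta\ge0$ on all of $[0,T]$. The same integration, applied to \eqref{eq:dlmi} over $[0,T]$, yields $\|\delta_e\|^2\le\xi_0^\top P(0)\xi_0$.
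\end{proof}

An IQC that violates the sign condition may still be included in \eqref{eq:dlmi} with a constant multiplier, since the last integration is over the whole horizon. Thus Theorem~1 of \cite{sv} is the linear case with constant $\lambda$. For a fixed $\rho$, the best bound on $\Wc^2$ from Theorem~\ref{thm:bound} is the value of a convex optimization:
\begin{align}
\label{eq:Jstar}
J^*:=\inf\{\xi_0^\top P(0)\xi_0:\ (P,\lambda)\text{ is admissible and satisfies \eqref{eq:dlmi}}\}.
\end{align}

\section{Accuracy of the Bound}
\label{sec:acc}

A converse to Theorem~\ref{thm:bound} requires $\Ds$ to be as rich as its IQC description. The rest of the paper uses the standard class of time-varying full blocks.

\begin{assum}
\label{as:unc}
The signals are partitioned as $v=(v_1,\dots,v_m)$ and $w=(w_1,\dots,w_m)$. Each $\Delta\in\Ds$ has the form $w_i=\Delta_i(v_i)$, where $\Delta_i$ is causal and $\|\Delta_i(v_i)\|\le\beta\|v_i\|$ for a given $\beta>0$. The set $\Ds$ contains every linear operator of this form. The matrix $M_i$ represents $\beta^2|v_i|^2-|w_i|^2$.
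\end{assum}

Blocks with different gain bounds are covered by rescaling the $v_i$. Define
\begin{align*}
(u_0,\dots,u_m):=(r,w_1,\dots,w_m),\qquad(y_0,\dots,y_m):=(\epsilon(\rho)z,\beta v_1,\dots,\beta v_m).
\end{align*}
Then $\zeta^\top Q_i\zeta=|y_i|^2-|u_i|^2$ for every $i$, and \eqref{eq:pert} reads
\begin{align*}
y=\bar y+Gu,\qquad\delta_e=Hu,\qquad\bar y:=(0,\beta\bar v),
\end{align*}
with causal LTV systems $G$ and $H$. The \emph{loop gain} is $\gamma:=\|G\|$. We also write $H_ww:=H(0,w)$ and define the first-order sensitivity
\begin{align}
\label{eq:S}
S:=\sup\{\|H_ww\|:\ \|w_i\|_t\le\|\bar v_i\|_t\ \text{for all }i\text{ and }t\}.
\end{align}

\subsection{Value of the Optimization}

We first identify $J^*$ with a worst-case problem for matrix-valued signals. Related duality arguments appear in \cite{vsl,bamieh}. For later use, the constraints are imposed on a closed set $\Tc\subset[0,T]$ that contains $T$.

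Let $J(\Tc)$ be the infimum \eqref{eq:Jstar} over multipliers $\lambda_i(t)=\nu_i([t,T])$, where the $\nu_i$ are finite nonnegative measures on $\Tc$. For $\Tc=[0,T]$, every admissible multiplier has this form outside a countable set. Hence $J([0,T])=J^*$.

Let $U\in\Lt[0,T]$ be an input with any finite number $N$ of columns, and let $a\in\R^N$ be a unit vector. Put $Y:=\bar ya^\top+GU$. The pair $(U,a)$ is \emph{feasible on $\Tc$} if the row blocks satisfy $\|U_i\|_t\le\|Y_i\|_t$ for all $i$ and $t\in\Tc$. It is \emph{feasible} if this holds on $[0,T]$.

\begin{thm}
\label{thm:dual}
Let Assumption~\ref{as:unc} hold and let $\gamma<1$. Then $J(\Tc)$ equals the supremum $\hat J$ of $\|HU\|^2$ over all pairs that are feasible on $\Tc$.
\end{thm}
\begin{proof}
Start \eqref{eq:aug} from $\alpha\xi_0$, so that $y=\alpha\bar y+Gu$, and define
\begin{align}
\label{eq:lag}
\Lambda(u,\alpha):=\|Hu\|^2+\sum_i\int_0^T\lambda_i\left(|y_i|^2-|u_i|^2\right)dt .
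\end{align}
By Fubini's theorem, the $i$-th integral equals $\int_\Tc(\|y_i\|_t^2-\|u_i\|_t^2)\,d\nu_i(t)$. Integrating \eqref{eq:dlmi} gives
\begin{align}
\label{eq:weak}
\Lambda(u,\alpha)\le\alpha^2\,\xi_0^\top P(0)\xi_0 .
\end{align}
Sum this over the columns of $U$ and the entries of $a$ to obtain $\hat J\le J(\Tc)$.

For the reverse inequality, note first that $\hat J<\infty$, because feasibility gives $\|U\|\le\|\bar y\|/(1-\gamma)$. Fix $s>0$ and suppose that $(U,a)$ satisfies only
\begin{align}
\label{eq:relax}
\|Y_i\|_t^2-\|U_i\|_t^2\ge-s^2\qquad\text{for all }i\text{ and }t\in\Tc .
\end{align}
Trim each $U_i$ by $s$ to get $U'$. Lemma~\ref{lem:interp} in the Appendix gives a block-diagonal linear contraction $F$ with $FY=U'$. Its blocks are contractive in $\|\cdot\|_t$ for $t\in\Tc$. Let $\hat U:=(I-FG)^{-1}F(\bar ya^\top)$. Then $(\hat U,a)$ is feasible on $\Tc$, and $(I-FG)(U-\hat U)=U-U'$. Therefore
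\begin{align*}
\|HU\|^2\le\hat J_s:=\left(\hat J^{1/2}+\frac{s\sqrt{m+1}\,\|H\|}{1-\gamma}\right)^2 .
\end{align*}

Associate with each pair $(U,a)$ the point of $\R\times C(\Tc)^{m+1}$ formed by $\|HU\|^2$ and the left sides of \eqref{eq:relax}. These points form a convex set. Indeed, convex combinations are obtained by scaling two pairs and concatenating their columns. The input $U=0$ satisfies \eqref{eq:relax} strictly, and the positive cone of $C(\Tc)^{m+1}$ has nonempty interior. Under these conditions, the Lagrange multiplier theorem \cite[Sec.~8.3]{luenberger} provides a positive functional whose Lagrangian has the same supremum as the constrained problem. By the Riesz theorem, this functional is given by nonnegative measures $\nu_i$ on $\Tc$. In particular, $\Lambda(u,1)\le\hat J_s$ for all $u$. Consequently the quadratic part $\Lambda(u,0)$ is nonpositive.

Now add a mass $\kappa>0$ at $T$ to each $\nu_i$. This adds $\kappa(\|y\|^2-\|u\|^2)$ to $\Lambda$, so that
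\begin{align*}
\Lambda(u,0)\le-\kappa(1-\gamma^2)\|u\|^2,\qquad\Lambda(u,1)\le\hat J_s+\frac{\kappa\|\bar y\|^2}{1-\gamma^2}.
\end{align*}
Lemma~\ref{lem:rde} in the Appendix gives a solution $P$ of \eqref{eq:dlmi} with $\xi_0^\top P(0)\xi_0=\max_u\Lambda(u,1)$. Let $\kappa$ and $s$ tend to zero.
\end{proof}

\subsection{Nonlinear System with Several Blocks}

The next step is to turn a matrix-valued input into an actual uncertainty. Lemma~\ref{lem:round} in the Appendix does this, with loss $c_n$, when there is no feedback. Feedback and nonlinearity contribute the error term
\begin{align*}
E:=\frac{\gamma}{1-\gamma}\,\beta\,\|H\|\,\|\bar v\| .
\end{align*}

\begin{thm}
\label{thm:nl}
Let Assumptions~\ref{as:rem} and~\ref{as:unc} hold.
\begin{enumerate}
\item If $\rho$ is certified and $\gamma<1$, then
\begin{align}
\label{eq:chain}
\beta S-E\le\Wc\le\sqrt{J^*}\le c_n\beta S+E\le c_n\Wc+(1+c_n)E .
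\end{align}
\item There is a constant $k_1$, depending only on the plant, such that $\rho=k_1\beta$ is certified and $\gamma<1$ for all sufficiently small $\beta$. With this choice $E=o(\beta)$, and $E=O(\beta^2)$ if $\epsilon(\rho)=O(\rho)$. In particular, if $S>0$ then $\limsup_{\beta\to0}\sqrt{J^*}/\Wc\le c_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $w^0$ satisfy the constraints in \eqref{eq:S}. Lemma~\ref{lem:interp} gives a block-diagonal causal linear contraction $F$ with $F\bar v=w^0$. Consider a solution of \eqref{eq:nl} for $\Delta=\beta F\in\Ds$. As in the proof of Theorem~\ref{thm:bound}, it satisfies $|r|\le|y_0|$. Hence $\|u\|\le\|y\|$, and so $\|u\|\le\beta\|\bar v\|/(1-\gamma)$. Moreover,
\begin{align*}
\|u-(0,\beta w^0)\|=\|(r,\beta F(v-\bar v))\|\le\|Gu\|\le\gamma\|u\| .
\end{align*}
Thus $\|\delta_e\|\ge\beta\|H_ww^0\|-E$. This proves the first inequality in \eqref{eq:chain}. The second is Theorem~\ref{thm:bound}.

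Next let $(U,a)$ be feasible. By Lemma~\ref{lem:interp}, $U=FY$ for another block-diagonal causal linear contraction $F$. Put $U^0:=F(\bar ya^\top)$. Then $\|U-U^0\|\le\gamma\|U\|$ and $\|U\|\le\beta\|\bar v\|/(1-\gamma)$. Hence
\begin{align}
\label{eq:split}
\|HU\|\le\|HU^0\|+E,\qquad U^0_0=0,\qquad\|U^0_i\|_t\le\beta\|\bar v_i\|_t\quad(i\ge1).
\end{align}
Lemma~\ref{lem:round} gives $\|HU^0\|\le c_n\beta S$. The third inequality now follows from Theorem~\ref{thm:dual}, and the fourth follows from the first.

For Statement 2, write $\omega:=|(\delta_x,u)|$. Choose $k_0$ such that $|\dot\delta_x|\le k_0\omega$ and $|v-\bar v|\le k_0\omega$ in \eqref{eq:pert}. Define
\begin{align*}
p(t):=e^{(1+2k_0^2)(T-t)},\qquad q(t):=2\int_t^Tp|\bar v|^2,\qquad k_1:=1+\sqrt{q(0)} .
\end{align*}
Take $\rho=k_1\beta$, $\hat P=\mathrm{diag}(pI,\beta^2q)$ and $\hat\lambda_i=p$ for all $i$. For small $\beta$ we have $\epsilon(\rho)^2+2k_0^2\beta^2\le\frac12$, and hence $|y|^2\le\frac12\omega^2+2\beta^2|\bar v|^2$. When the last entry of $x_a$ is one, this gives
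\begin{align*}
\zeta^\top\mathcal D(\hat P,\hat\lambda)\zeta
&\le p\left(-(1+2k_0^2)|\delta_x|^2+2k_0|\delta_x|\omega+\tfrac12\omega^2-|u|^2\right)\\
&=-\tfrac12p\,(2k_0|\delta_x|-\omega)^2\le0 .
\end{align*}
By homogeneity and continuity, $\mathcal D(\hat P,\hat\lambda)\preceq0$. The other conditions in \eqref{eq:tube} hold by construction. Finally, $H$ does not depend on $\beta$, and $\gamma=O(\beta+\epsilon(k_1\beta))$ by the definition of $y$.
\end{proof}

\subsection{Linear System with One Block}

Consider the linear case with $m=1$. The strict DLMI of \cite{sv} forces its constant multiplier to be positive. Then \eqref{eq:weak} with $\alpha=0$ shows that it can hold only if $\gamma\le1$. The next theorem gives a guarantee for all $\gamma<1$, with no additive term.

\begin{thm}
\label{thm:one}
There is an absolute constant $C$ such that \eqref{eq:main} holds in the linear case, under Assumption~\ref{as:unc}, whenever $m=1$ and $\gamma<1$.
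\end{thm}
\begin{proof}
By causality, $\|Gw\|_t\le\gamma\|w\|_t$. Call $w$ \emph{attainable} if $\|w\|_t\le\|\bar y+Gw\|_t$ for all $t$. By Lemma~\ref{lem:interp}, such a signal is produced by some $\Delta\in\Ds$, so $\|Hw\|\le\Wc$.

Every $w$ with $\|w\|_t\le\beta\|\bar v\|_t/(1+\gamma)$ for all $t$ is attainable. Thus $\Wc\ge\beta S/(1+\gamma)$. Every feasible pair has $\|U\|_t\le\beta\|\bar v\|_t/(1-\gamma)$. Thus $\sqrt{J^*}\le c_n\beta S/(1-\gamma)$, by Theorem~\ref{thm:dual} and Lemma~\ref{lem:round}. This gives the first factor in \eqref{eq:main}.

For the second factor, fix a feasible pair $(U,a)$. We will construct a signal $w^r$ with a large output, and a signal $w^c$ that extracts enough energy from $\bar y$ to pay for either sign of $w^r$. Define
\begin{align*}
b_t:=\|\bar y\|_t^2,\qquad\ell_t(w):=\langle\bar y,Gw\rangle_t,\qquad q_t(w):=\|w\|_t^2-\|Gw\|_t^2 .
\end{align*}
Attainability means that $b_t+2\ell_t(w)-q_t(w)\ge0$ for all $t$. Since $q_t(w)\ge(1-\gamma^2)\|w\|_t^2$, the function $\sqrt{q_t}$ is a seminorm.

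\emph{Step 1: Restriction to an interval.} Let $w^\tau:=w\one_{[0,\tau]}$. For $t\ge\tau$, causality gives
\begin{align*}
q_t(w^\tau)+\int_\tau^t|Gw^\tau|^2=q_\tau(w).
\end{align*}
Both terms on the left are nonnegative. Hence $q_t(w^\tau)\le q_\tau(w)$ and $|\ell_t(w^\tau)-\ell_\tau(w)|\le\sqrt{b_tq_\tau(w)}$. Now let $I=[\sigma,\tau]$, and suppose that $q_s(w)\le R^2$ for $s\in I$. Since $w\one_I=w^\tau-w^\sigma$, we obtain for $t\ge\sigma$
\begin{align}
\label{eq:cut}
\sqrt{q_t(w\one_I)}\le2R,\qquad
\left|\ell_t(w\one_I)-\ell_{\min\{t,\tau\}}(w)+\ell_\sigma(w)\right|\le2R\sqrt{b_t}.
\end{align}
For $t\le\sigma$, both $q_t(w\one_I)$ and $\ell_t(w\one_I)$ vanish.

\emph{Step 2: Partition of the horizon.} Let $q_t(U)$ be the sum of $q_t$ over the columns of $U$. Let $\ell_t(U)$ be the row vector of the values of $\ell_t$ on these columns. Define
\begin{align*}
L_t:=\max_{s\le t}|\ell_s(U)|,\qquad R(t):=\sqrt{b_t+2L_t}.
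\end{align*}
The function $R$ is continuous and nondecreasing, with $R(0)=0$. Feasibility implies
\begin{align}
\label{eq:env}
(1-\gamma^2)\|U\|_t^2\le q_t(U)\le R(t)^2 .
\end{align}
We may assume that $R(T)>0$, since otherwise $U=0$. For integers $j\le0$, put $R_j:=2^jR(T)$ and choose $\tau_j$ with $R(\tau_j)=R_j$ and $\tau_0=T$. Let $I_j:=[\tau_{j-1},\tau_j]$. By \eqref{eq:env}, $U$ vanishes outside the union of these intervals.

\emph{Step 3: The signal $w^c$.} Suppose that $L_{\tau_j}>L_{\tau_{j-1}}$. Choose $\sigma_j'\in I_j$ and a unit vector $\theta_j$ with $\ell_{\sigma_j'}(U\theta_j)=L_{\tau_j}$. Let $\sigma_j$ minimize $\ell_t(U\theta_j)$ over $[\tau_{j-1},\sigma_j']$. Then $\ell_t(U\theta_j)-\ell_{\sigma_j}(U\theta_j)$ is nonnegative on $[\sigma_j,\sigma_j']$, and it is at least $L_{\tau_j}-L_{\tau_{j-1}}$ at $t=\sigma_j'$.

Let $w^c$ be the sum of $U\theta_j\one_{[\sigma_j,\sigma_j']}$ over all such $j$. On $I_j$ we have $q_s(U\theta_j)\le q_s(U)\le R_j^2$. Sum \eqref{eq:cut} over $j\le k$, using $\sum_{j\le k}R_j=2R_k$ and $L_{\tau_j}\to0$ as $j\to-\infty$. This gives, for $t\in I_k$,
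\begin{align}
\label{eq:wc}
\sqrt{q_t(w^c)}\le4R_k,\qquad\ell_t(w^c)\ge L_{\tau_{k-1}}-4R_k\sqrt{b_t}.
\end{align}

\emph{Step 4: A Gaussian estimate.} Put $K:=\lceil1/(1-\gamma^2)\rceil$ and $\kappa:=\sqrt{96\log(17K)}$. Define
\begin{align*}
\mathcal K_j:=\left\{g\in\R^N:\ q_t(Ug)\le\kappa^2R_j^2,\ \ |\ell_t(Ug)|\le\tfrac12\kappa R_j^2\ \ \forall t\in I_j\right\}.
\end{align*}
We claim that a standard Gaussian vector $g$ lies in $\mathcal K_j$ with probability at least $11/12$. By \eqref{eq:env}, $I_j$ splits into $K$ intervals $[s,s']$ with $\int_s^{s'}|U|^2\le R_j^2$. For each of them, define $\phi:=\phi_1+\phi_2$, where
\begin{align*}
\phi_1(g):=R_j^{-2}\Big(q_s(Ug)+\int_s^{s'}|Ug|^2\Big),\qquad\phi_2(g):=R_j^{-4}\ell_s(Ug)^2 .
\end{align*}
For $t\in[s,s']$ we have $q_t(Ug)+\int_s^t|GUg|^2\le R_j^2\phi_1$ and $b_t\le R_j^2$. Therefore
\begin{align*}
q_t(Ug)\le R_j^2\phi,\qquad|\ell_t(Ug)|\le R_j^2(\sqrt{\phi_2}+\sqrt{\phi_1})\le R_j^2\sqrt{2\phi}.
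\end{align*}
Thus $g\in\mathcal K_j$ if each of the $K$ forms satisfies $\phi\le\kappa^2/8=12\log(17K)$.

Each $\phi$ is a positive semidefinite quadratic form with $\Ex\phi\le3$. Diagonalizing it and using convexity gives $\Ex e^{\phi/12}\le\Ex e^{g_1^2/4}=\sqrt2$. Markov's inequality and a union bound show that the failure probability is at most $\sqrt2/17<1/12$.

\emph{Step 5: The signal $w^r$.} Let $\Sigma_j:=\Ex[gg^\top\one_{\mathcal K_j}(g)]$. For a unit vector $\theta$, the Cauchy--Schwarz inequality gives $1-\theta^\top\Sigma_j\theta\le\sqrt{3/12}$. Hence $O_j:=\frac12\Sigma_j^{-1}$ satisfies $0\prec O_j\preceq I$. With $g'$ an independent copy of $g$, define
\begin{align*}
g^j:=O_jg+(I-O_j^2)^{1/2}g',\qquad h_j:=\kappa^{-1}g^j\one_{\mathcal K_j}(g^j),\qquad w^r:=\sum_jUh_j\one_{I_j}.
\end{align*}
The $j$-th term has energy at most $R_j^2/(1-\gamma^2)$, so the sum converges in $\Lt$, uniformly over the outcomes.

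Each $g^j$ is standard Gaussian, and $\Ex[g\mid g^j]=O_jg^j$. It follows that $\Ex[h_jg^\top]=\Sigma_jO_j/\kappa=I/(2\kappa)$, and so $\Ex[w^rg^\top]=U/(2\kappa)$. Bessel's inequality for the orthonormal entries of $g$ gives $\Ex\|Hw^r\|^2\ge\|HU\|^2/(4\kappa^2)$. Fix an outcome with $\|Hw^r\|\ge\|HU\|/(2\kappa)$. Summing \eqref{eq:cut} gives, for $t\in I_k$,
\begin{align}
\label{eq:wr}
\sqrt{q_t(w^r)}\le4R_k,\qquad|\ell_t(w^r)|\le\tfrac43R_k^2+4R_k\sqrt{b_t}.
\end{align}

\emph{Step 6: Attainability.} Let $w:=\alpha_1w^c\pm\alpha_2w^r$, with $\alpha_1:=1/400$ and $\alpha_2:=1/8000$. Put $\alpha:=\alpha_1+\alpha_2$. For $t\in I_k$, \eqref{eq:wc} and \eqref{eq:wr} give
\begin{align*}
b_t+2\ell_t(w)-q_t(w)
&\ge\alpha_1(b_t+2L_{\tau_{k-1}})+\left((1-\alpha_1)b_t-8\alpha R_k\sqrt{b_t}\right)\\
&\qquad-\left(\tfrac83\alpha_2+16\alpha^2\right)R_k^2\\
&\ge\left(\tfrac14\alpha_1-17\alpha^2-\tfrac83\alpha_2-16\alpha^2\right)R_k^2>0 .
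\end{align*}
The second inequality uses $b_t+2L_{\tau_{k-1}}\ge R_k^2/4$ and minimizes the middle term over $\sqrt{b_t}$. If $t$ precedes all the $I_k$, then $w=0$ on $[0,t]$. Hence both signs give attainable signals, and
\begin{align*}
\Wc\ge\alpha_2\|Hw^r\|\ge\frac{\|HU\|}{16000\,\kappa}.
\end{align*}
Theorem~\ref{thm:dual} and $K\le2/(1-\gamma)$ complete the proof.
\end{proof}

The value of $C$ from this proof is large. The first factor in \eqref{eq:main} is the useful one unless $\gamma$ is very close to one.

\subsection{Sharpness}

The next theorem shows that the losses above are real. Its first and third constructions realize, as dynamical systems, gap examples of the kind in \cite{bbt} and \cite{nrt}. The second statement uses a theorem of Bri\"et, Regev and Saket \cite[Thm.~1.3]{brs}: for each fixed $c<\sqrt{\pi/2}$, it is NP-hard to approximate the $\ell_2\to\ell_1$ norm of a real matrix within the factor $c$.

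\begin{thm}
\label{thm:sharp}
Consider the linear case under Assumption~\ref{as:unc}, with one scalar block.
\begin{enumerate}
\item The supremum of $\sqrt{J^*}/\Wc$ over plants with $n$ states, $\gamma=0$ and $\Wc>0$ is $c_n$.
\item Let $1\le c<\sqrt{\pi/2}$. Computing a number in $[\Wc,c\Wc]$ is NP-hard, even for $\gamma=0$ and piecewise constant rational data. Here $n$ is part of the input.
\item There is an absolute constant $C'>0$ with the following property. For every $\gamma\in[0,1)$, some plant with loop gain $\gamma$ has $\Wc>0$ and $\sqrt{J^*}\ge C'\sqrt{\log(2/(1-\gamma))}\;\Wc$.
\end{enumerate}
\end{thm}
\begin{proof}
In all the constructions $\beta=1$ and the initial state is zero. By Lemma~\ref{lem:mono}, every solution has $\|w\|_t\le\|v\|_t$.

Given $b_1,\dots,b_K\in\R^n$ and an integer $L\ge2$, take $T=K+1$ and
\begin{align*}
&\dot x=L^{-k}b_kw,&&v=L^k,&&e=0&&\text{on }[k-1,k),\quad k=1,\dots,K,\\
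&\dot x=0,&&v=0,&&e=x&&\text{on }[K,K+1].
\end{align*}
Then $\gamma=0$ and $\|e\|=|\sum_ks_kb_k|$, where $s_k:=L^{-k}\int_{k-1}^kw$. Every solution has $|s_k|\le L^{-k}\|v\|_k\le(1-L^{-2})^{-1/2}$. Time-varying gains with values $\pm1$ produce every $s\in\{\pm1\}^K$. Hence
\begin{align*}
Z\le\Wc\le\frac{Z}{\sqrt{1-L^{-2}}},\qquad
Z:=\max_{s\in\{\pm1\}^K}\Big|\sum_ks_kb_k\Big|=\max_{|h|=1}\sum_k|b_k^\top h| .
\end{align*}
The number $Z$ is the $\ell_2\to\ell_1$ norm of the matrix with rows $b_k^\top$. For fixed $L$ the plant has polynomial size. Choosing $L$ with $c(1-L^{-2})^{-1/2}<\sqrt{\pi/2}$ proves Statement 2.

For Statement 1, let the $b_k$ be unit vectors. The input that equals $L^kb_k^\top$ on $[k-1,k)$, and zero on the last interval, is feasible. Thus $\sqrt{J^*}\ge|\sum_kb_kb_k^\top|\ge K/\sqrt n$. Let the empirical distribution of the $b_k$ converge to that of a uniform unit vector $\theta$. By equicontinuity in $h$, $Z/K\to\Ex|\theta_1|=1/(\sqrt n\,c_n)$. Letting $L\to\infty$ shows that the supremum is at least $c_n$. Theorem~\ref{thm:one} gives equality.

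For Statement 3, it suffices to treat $\gamma$ near one, because $\sqrt{J^*}\ge\Wc$ always. Let $d\ge1$ be the largest integer with $10\cdot25^d(1-\gamma^2)\le1$. Let the rows of $\Theta\in\R^{K\times d}$ form a $\frac12$-net of the unit sphere, with $K\le5^d$. Then $|h|\le2\max_j|(\Theta h)_j|$ for all $h\in\R^d$. Let $\Theta^+$ be the pseudoinverse, and put $\Pi:=I-\Theta\Theta^+$.

Take $T=K^2+2$. On the first unit interval the state is constant, $v=1$ and $e=0$. On $[1,T-1]$, let $b(t)$ cycle $K$ times through the standard basis of $\R^K$, spending unit time at each vector. On this interval, set $e=0$ and
\begin{align*}
\dot x_1=-\tfrac12x_1-\tfrac1K(\Pi b)^\top x_2+w,\quad
\dot x_2=\tfrac1K\Pi b\,x_1,\quad
\dot x_3=\tfrac1K\Theta^+b\,x_1,\quad
v=\gamma(w-x_1).
\end{align*}
On the last unit interval the state is constant, $v=0$ and $e=x_3$.

On $[1,T-1]$ we have $\frac{d}{dt}(|x_1|^2+|x_2|^2)=|w|^2-|w-x_1|^2$. So the loop gain is at most $\gamma$, and the feedthrough term gives equality. Moreover, on this interval,
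\begin{align}
\label{eq:slack}
\|v\|_t^2-\|w\|_t^2=1-\|w\|_1^2-(1-\gamma^2)\int_1^t|w|^2-\gamma^2\left(|x_1(t)|^2+|x_2(t)|^2\right).
\end{align}
Every solution therefore has $|x_1|,|x_2|\le1/\gamma$. The entries of $\bar b:=\frac1K\int_1^{T-1}bx_1$ are then at most $1/\gamma$ in magnitude. Since $\Theta x_3(T)=\bar b-x_2(T)$, it follows that $\Wc\le4/\gamma$.

Now let $U$ have $d$ columns and vanish outside $[1,T-1]$. On that interval, choose $U$ so that the first state is $X_1(t)=\frac12\sin^2(\pi t)\,b(t)^\top\Theta$. Within a unit interval, $X_2$ moves by at most $1/(4K)$. Over a full cycle it moves by $\Pi\Theta/(4K)=0$. Hence $|X_2|\le\frac14$, and the first state equation gives $|U|^2\le(\frac\pi2+\frac12)^2<5$. The matrix version of \eqref{eq:slack} is at least $1-5K^2(1-\gamma^2)-\frac5{16}>0$, so $U$ is feasible with any unit vector $a$. Finally, $X_3(T)=\Theta^+\Theta/4=I/4$. Thus
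\begin{align*}
\sqrt{J^*}\ge\frac{\sqrt d}{4}\ge\frac{\gamma\sqrt d}{16}\,\Wc .
\end{align*}
Theorem~\ref{thm:one} shows that $\Wc>0$, and $d$ has order $\log(2/(1-\gamma))$.
\end{proof}

Theorem~\ref{thm:one} cannot extend to several blocks with a factor that depends only on $\gamma$. To see this, take a plant from Statement 1 for which the feasible input constructed there has $\|HU\|>\Wc$. Run $m$ copies of it in succession, each with its own block. Multiply the signal $v$ of each copy after the first by the final state of its predecessor, and read $e$ from the last copy only. For any $\beta$, both $\Wc$ and the lower bound $\|HU\|$ become the $m$-th powers of their values for one copy. Their ratio is exponential in $m$, while $\gamma\to0$ as $\beta\to0$.

\section{Computational Algorithm}

For a finite set $\Tc$, the multipliers are step functions determined by $(m+1)|\Tc|$ nonnegative weights $\nu_i(\{t\})$. By \eqref{eq:weak} and the proof of Theorem~\ref{thm:dual}, if $\gamma<1$ then
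\begin{align*}
J(\Tc)=\inf_{\nu\ge0}\ \sup_u\Lambda(u,1).
\end{align*}
This is a finite-dimensional convex problem. Its infimum is approached by weights for which Lemma~\ref{lem:rde} evaluates the inner supremum with one Riccati differential equation. At the maximizing input, the numbers $\|y_i\|_t^2-\|u_i\|_t^2$ form a subgradient. This is the structure used by the ellipsoid method in \cite{sv}.

The DLMI still holds on the whole horizon, so the bound is valid for every grid. The next theorem gives an explicit grid that nearly preserves the guarantee \eqref{eq:chain}.

\begin{thm}
Assume the hypotheses of Statement 1 of Theorem~\ref{thm:nl}, and fix $\eta>0$ and an integer $K\ge1$. Let $\Tc$ consist of $T$ and times $t_{ik}$ with $\|\bar v_i\|_{t_{ik}}=(1+\eta)^{-k}\|\bar v_i\|$, for $1\le i\le m$ and $1\le k\le K$. Then
\begin{align*}
\Wc\le\sqrt{J(\Tc)}\le(1+\eta)c_n(\Wc+E)+E+(1+\eta)^{-K}\beta\|H\|\|\bar v\| .
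\end{align*}
\end{thm}
\begin{proof}
Let $(U,a)$ be feasible on $\Tc$. The derivation of \eqref{eq:split} remains valid for $t\in\Tc$. Set each $U_i^0$ to zero before $t_{iK}$. This moves $U^0$ by at most $(1+\eta)^{-K}\beta\|\bar v\|$. Comparing any later time with the next grid point of the same block shows that the modified signal satisfies $\|U_i^0\|_t\le(1+\eta)\beta\|\bar v_i\|_t$ for all $t$. Apply Lemma~\ref{lem:round}, Theorem~\ref{thm:dual} and $\beta S\le\Wc+E$.
\end{proof}

\section{Example}
\label{sec:ex}

The two bounds can be compared in closed form for the plant
\begin{align*}
\dot x=x+w,\qquad x(0)=1,
\end{align*}
with both outputs equal to $x$ and one block of gain $\beta$. Here $\bar v(t)=e^t$ and $G=\beta H$.

First consider a constant multiplier $\lambda$, as in \cite{sv}. Averaging \eqref{eq:weak} over $\pm w$ gives
\begin{align*}
\xi_0^\top P(0)\xi_0\ge\|Hw\|^2+\lambda\left(\beta^2\|\bar v\|^2+\beta^2\|Hw\|^2-\|w\|^2\right)\qquad\text{for all }w .
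\end{align*}
If $\beta\|H\|\ge1$, the right side is unbounded and no bound is obtained. Otherwise, taking $\|w\|=\beta\|\bar v\|$ shows that the bound is at least $\beta\|H\|\|\bar v\|$. The input $e^{-t}$ has response $\sinh t$, so $\|H\|^2\ge\frac12\sinh2T-T$.

In contrast, Theorem~\ref{thm:bound} is exact for this plant, for all $\beta$ and $T$. Fix $\kappa>0$, and let $x_*:=(1+\kappa)e^{(1+\beta)t}$ and $\delta_*:=x_*-e^t>0$. Let $\psi$ solve $-\dot\psi=(1+\beta)\psi+\delta_*$ with $\psi(T)=0$. Then $\psi$ is nonnegative and decreasing. Choose
\begin{align*}
\lambda=\frac{\psi}{\beta x_*},\qquad P=\mathrm{diag}(p,q),\qquad p=\frac{\psi}{\delta_*},\qquad q(t)=\beta\int_t^T\psi(s)e^s\,ds .
\end{align*}
This pair is admissible, and $P(T)=0$. Completion of squares and the Cauchy--Schwarz inequality give
\begin{align*}
2p\delta_xw-\lambda w^2\le\frac{\beta px_*}{\delta_*}\delta_x^2,\qquad
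(\delta_x+e^t)^2\le x_*\left(\frac{\delta_x^2}{\delta_*}+e^t\right).
\end{align*}
Hence the quadratic form in \eqref{eq:dlmi}, evaluated at $(\delta_x,1,w)$, is at most
\begin{align*}
\left(\dot p+(2+\beta)p+1+\beta px_*/\delta_*\right)\delta_x^2+\dot q+\beta\psi e^t=0,
\end{align*}
where we used $\dot\delta_*=\delta_*+\beta x_*$. Also $\frac{d}{dt}(\psi\delta_*)=\beta\psi e^t-\delta_*^2$, so $q(0)\le\|\delta_*\|^2$. As $\kappa\to0$, $\delta_*$ tends to the deviation caused by the constant gain $\Delta=\beta$. Therefore
\begin{align*}
\sqrt{J^*}=\Wc=\|e^{(1+\beta)t}-e^t\|\le\beta Te^{\beta T}\|\bar v\| .
\end{align*}

The bound with a constant multiplier is thus too large by a factor of at least $\|H\|e^{-\beta T}/T$. For $T=10$ we have $\|H\|>11000$. That bound is then infinite for $\beta\ge10^{-4}$, and it exceeds $1000\,\Wc$ for every smaller $\beta$.

\section{Conclusions}

Monotone multipliers and a remainder constraint turn the condition of \cite{sv} into a bound for the nonlinear system. For causal, time-varying, norm-bounded full blocks, this bound is accurate to first order within the sharp factor $c_n$. For linear dynamics with one block and $\gamma<1$, its largest possible ratio to the truth has order $\sqrt{\log(2/(1-\gamma))}$. Theorem~\ref{thm:bound} remains valid for time-invariant or memoryless uncertainty and for $\gamma\ge1$, but no general accuracy guarantee is claimed in those cases. They are left for future work, together with a numerical implementation.

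\appendix[Lemmas on Interpolation, Riccati Equations and Rounding]

The first lemma is a form of Lance's interpolation theorem for nest algebras \cite{lance}. The second is a version of the LTV bounded real lemma \cite{seiler19} with measurable coefficients. Short proofs of both are included for completeness.

\begin{lem}
\label{lem:interp}
Let $u,y\in\Lt[0,T]$ be vector- or matrix-valued, and let $T\in\Tc\subset[0,T]$. Suppose that $\|u\|_t\le\|y\|_t$ for $t\in\Tc$. Then there is a linear operator $F$ with $Fy=u$ and $\|Fp\|_t\le\|p\|_t$ for all $p$ and all $t\in\Tc$. If $\Tc=[0,T]$, then $F$ is causal.
\end{lem}
\begin{proof}
Treat matrices as vectors, and put $a(t):=\|y\|_t^2$ and $b(t):=\|u\|_t^2$. For scalar $\varphi\in\Lt[0,a(T)]$, define $(V_y\varphi)(t):=\varphi(a(t))y(t)$ and $(V_u\varphi)(t):=\varphi(b(t))u(t)$. A change of variables gives
\begin{align*}
\|V_y\varphi\|_t^2=\int_0^{a(t)}\varphi^2,\qquad\|V_u\varphi\|_t^2=\int_0^{b(t)}\varphi^2 .
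\end{align*}
Thus $V_y$ is an isometry that maps the constant $1$ to $y$. So $F:=V_uV_y^*$ satisfies $Fy=u$.

Given $p$, let $\varphi:=V_y^*p$. Since $V_y(\varphi\one_{[0,a(t)]})=(V_y\varphi)\one_{[0,t]}$, we have $\|V_y\varphi\|_t^2=\langle V_y\varphi,p\rangle_t$. Hence $\|V_y\varphi\|_t\le\|p\|_t$. For $t\in\Tc$ it follows that $\|Fp\|_t=\|V_u\varphi\|_t\le\|V_y\varphi\|_t\le\|p\|_t$. If this holds for all $t$, linearity gives causality.
\end{proof}

\begin{lem}
\label{lem:rde}
Let the $\lambda_i$ be bounded and measurable. Suppose that the functional \eqref{eq:lag} satisfies $\Lambda(u,0)\le-\kappa\|u\|^2$ for some $\kappa>0$ and all $u$. Partition $Q_e+\sum_i\lambda_iQ_i$ into blocks $Q_{xx},Q_{xu},Q_{uu}$ according to $(x_a,u)$. Then
\begin{align*}
\dot P+A_a^\top P+PA_a+Q_{xx}=(PB_a+Q_{xu})Q_{uu}^{-1}(PB_a+Q_{xu})^\top,\qquad P(T)=0,
\end{align*}
has an absolutely continuous solution on $[0,T]$. It satisfies \eqref{eq:dlmi}, and $\xi_0^\top P(0)\xi_0=\max_u\Lambda(u,1)$.
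\end{lem}
\begin{proof}
Short pulses at Lebesgue points show that $Q_{uu}\preceq-\kappa I$ almost everywhere. So the equation has a local solution backward from $T$. Let $t$ lie in its interval of existence. By completion of squares, $\xi^\top P(t)\xi$ is the maximum of the cost on $[t,T]$ from $x_a(t)=\xi$.

For a constant $k$ independent of $t$, this cost is at most $k|\xi|^2+k|\xi|\|u\|-\kappa\|u\|^2$. At $u=0$ it is at least $-k|\xi|^2$. Hence $P$ is uniformly bounded and extends to $[0,T]$. A Schur complement gives \eqref{eq:dlmi}.
\end{proof}

The last lemma uses the projection argument behind the positive semidefinite Grothendieck inequality \cite{rietz}. The state-space structure first reduces the number of columns to $n$, and this yields the constant $c_n$.

\begin{lem}
\label{lem:round}
Let $W\in\Lt[0,T]$ be matrix-valued, with row blocks satisfying $\|W_i\|_t\le\|\bar v_i\|_t$ for all $i$ and $t$. Then $\|H_wW\|\le c_nS$.
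\end{lem}
\begin{proof}
\emph{Step 1: Reduction to $n$ columns.} Let $\dot X=AX+BW$ with $X(0)=0$, and let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. For $\kappa>0$, define
\begin{align*}
\Sigma:=XX^\top+\kappa^2\Phi\Phi^\top\succ0,\qquad K:=WX^\top\Sigma^{-1}\in\Lt[0,T].
\end{align*}
Let the $n\times n$ matrix $\Xi$ solve $\dot\Xi=(A+BK)\Xi$ with $\Xi(0)=\kappa I$, and put $V:=K\Xi$. Both $\Sigma$ and $\Xi\Xi^\top$ solve $\dot Z=(A+BK)Z+Z(A+BK)^\top$ with $Z(0)=\kappa^2I$. They are therefore equal. It follows that
\begin{align*}
V\Xi^\top=WX^\top,\qquad VV^\top=WX^\top\Sigma^{-1}XW^\top\preceq WW^\top .
\end{align*}
Let $\Omega:=(WW^\top-VV^\top)^{1/2}$. Then $|V_i|^2+|\Omega_i|^2=|W_i|^2$ for each row block. Expanding the squares also gives
\begin{align*}
|C_e\Xi+D_eV|^2+|D_e\Omega|^2=|C_eX+D_eW|^2+\kappa^2|C_e\Phi|^2 .
\end{align*}
Since $H_wV=C_e\Xi+D_eV-\kappa C_e\Phi$, we obtain
\begin{align}
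\label{eq:red}
\left(\|H_wV\|^2+\|D_e\Omega\|^2\right)^{1/2}\ge\|H_wW\|-\kappa\|C_e\Phi\| .
\end{align}

\emph{Step 2: Rounding $V$.} Let $\theta$ be uniform on the unit sphere of $\R^n$. The variables $\sqrt n\,\theta_k$ are orthonormal, and $\sqrt n\,\Ex|\theta_1|=1/c_n$. In particular $c_n\ge1$. For each row $V^p$ of $V$, let the corresponding entry of $w^\theta$ be $|V^p(t)|\,\mathrm{sign}(V^p(t)\theta)$. Then $|w_i^\theta|\le|V_i|$ pointwise. Rotational symmetry gives $\Ex[w^\theta\sqrt n\,\theta^\top]=V/c_n$. By Bessel's inequality, $\Ex\|H_ww^\theta\|^2\ge\|H_wV\|^2/c_n^2$. Fix $\theta$ with $\|H_ww^\theta\|\ge\|H_wV\|/c_n$.

\emph{Step 3: Realizing $\Omega$ by oscillation.} Let $\chi(t):=\sqrt2(\cos t,\cos2t,\dots)^\top$ have the dimension of $w$. Put $w^k(t):=w^\theta(t)+\Omega(t)\chi(kt)$. By the Riemann--Lebesgue lemma, $\chi(kt)\to0$ and $\chi(kt)\chi(kt)^\top\to I$ when integrated against any integrable function. Hence the state response to $\Omega(t)\chi(kt)$ tends to zero pointwise and boundedly. As $k\to\infty$, we get
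\begin{align*}
\|H_ww^k\|^2&\to\|H_ww^\theta\|^2+\|D_e\Omega\|^2,\\
\|w_i^k\|_t^2&\to\|w_i^\theta\|_t^2+\|\Omega_i\|_t^2\le\|\bar v_i\|_t^2 .
\end{align*}
The second limit is uniform in $t$, because the functions are monotone and their limit is continuous. So trimming each $w_i^k$ by a suitable $s_k\to0$ gives signals that satisfy the constraints in \eqref{eq:S}. Consequently
\begin{align*}
S^2\ge\|H_ww^\theta\|^2+\|D_e\Omega\|^2\ge c_n^{-2}\left(\|H_wV\|^2+\|D_e\Omega\|^2\right).
\end{align*}
Combine this with \eqref{eq:red} and let $\kappa\to0$.
\end{proof}

\end{document}
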